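\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\xe}{x_{\mathrm{edge}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Non-crossing stationary Gaussian processes above a wall and a fractional Airy line ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The top path among many non-crossing Brownian bridges above a semicircle has Tracy--Widom fluctuations, as a mapping to free fermions shows. No such mapping is available for paths with memory. We prove that a universal edge limit exists nonetheless. We take $N$ independent copies of a stationary Gaussian field on $\R^d$, whose spectral density is smooth, positive and asymptotic to $|\xi|^{-d-2H}$ for some $H>0$, with matching bounds on its derivatives. We condition them to be ordered and to stay above a constant level $W$ on a cube, whose size is sent to infinity first. As $N\to\infty$, the top fields, centered at the mean height of the highest one and rescaled, converge to a non-Gaussian ensemble that depends only on $d$ and $H$. The level $W$ may depend on $N$ in any way, and the wall may be absent. The result covers non-crossing fractional Brownian motions above the moving wall $Wt^H$ for every $H\in(0,1)$. For $d=1$ and $H=1/2$ the limit is the Airy line ensemble, even when the process is not Markov.
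\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Conditioning random paths to avoid a wall, or one another, turns Gaussian fluctuations into non-Gaussian ones. Ferrari and Spohn \cite{FS} found the law of the distance between a Brownian bridge and a high semicircular wall. Gauti\'e and Smith \cite{GS} treated $N$ non-crossing bridges above the semicircle, and found the Tracy--Widom distribution \cite{TW94} for the top bridge at large $N$. Their computation builds on \cite{GLMS} and has two steps. A change of variables turns the bridges into stationary Ornstein--Uhlenbeck processes, and the semicircle into a constant level $W$. The stationary problem is then solved in terms of free fermions. The $N$-path process that appears at large $W$ was studied in \cite{IVW}. Its top paths converge \cite{FSh,DS} to the Airy line ensemble \cite{PS,CH}.

The first of these steps still works when Brownian motion is replaced by fractional Brownian motion, but the second does not. Without the Markov property one loses the Karlin--McGregor determinant. One also loses the Brownian Gibbs property, which underlies the characterization of the Airy line ensemble in \cite{AH}, and in general the monotone couplings. The universality results of \cite{DNV,DFW} concern paths with independent increments. For a single non-Markov Gaussian path pushed into a large-deviation regime, optimal paths and probability estimates are studied in \cite{MO,WCS,DHN}. Stacks of non-crossing surfaces go back to \cite{Hel,BEF}, and rigidity theorems for integer-valued stacks were recently proved in \cite{AGP}. We know of no earlier edge limit theorem for non-crossing fractional Brownian motions or for non-crossing surfaces.

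In this work we prove such a theorem for stationary Gaussian fields that satisfy the spectral condition \eqref{eq:a} below, above a constant wall. The dimension $d$ and the roughness exponent $H>0$ are arbitrary. Each pair $(d,H)$ has one limit, which we call the fractional Airy ensemble. It depends neither on the rest of the covariance nor on the height of the wall. We do not obtain a formula for it, except for $(d,H)=(1,1/2)$, where it is the Airy line ensemble.

The proof uses convexity in place of exact formulas, and has two main ingredients. The first is a rigidity estimate, obtained by integrating out small bumps so that the hard constraints become a strictly convex interaction. The second is a maximum principle: moving the wall affects each top field by a bounded multiple of the Cameron--Martin norm of the displacement, however many fields lie in between. We borrow the coupling of two Langevin dynamics from Funaki and Spohn \cite{FuS}. The idea that strict convexity on a likely event suffices for a variance bound is due to Magazinov and Peled \cite{MP}. Log-concavity was applied to Dyson Brownian motion in \cite{Wu}.

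Section \ref{sec:results} defines the model, relates it to moving walls and states the theorems. Section \ref{sec:derivation} contains the estimates at finite $N$. In Section \ref{sec:large} we take the large-$N$ limit and describe it. Section \ref{sec:conclusion} lists what remains open.

\section{Presentation of the model and results}
\label{sec:results}

\subsection{Definition of the problem}

Fix an integer $d\ge1$ and a real number $H>0$, and set
\[
s=H+\frac d2,\qquad \theta=\frac d{d+H},\qquad Q_R=[-R,R]^d .
\]
Let $a:\R^d\to(0,\infty)$ be smooth and even. We assume throughout that
\be\label{eq:a}
\lim_{|\xi|\to\infty}\frac{a(\xi)}{|\xi|^{2s}}=1,\qquad
|\partial^\beta a(\xi)|\le C_\beta(1+|\xi|)^{2s-|\beta|}\quad\text{for every multi-index }\beta .
\ee
Let $X_1,\dots,X_N$ be independent, continuous, centered Gaussian fields with covariance
\be
\E\,X_k(t)X_k(t')=\int_{\R^d}\frac{e^{i\xi\cdot(t-t')}}{a(\xi)}\,\frac{d\xi}{(2\pi)^d}.
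\ee
For $W\in[-\infty,\infty)$, we condition them on the event
\be\label{eq:event}
X_1(t)\ge X_2(t)\ge\dots\ge X_N(t)\ge W\qquad\text{for all }t\in Q_R .
\ee
The fields are numbered from the top, and $W=-\infty$ means that there is no wall.

We say that a sequence of ensembles \emph{converges} if, for all $j$ and $r$, the joint law of the first $j$ fields on $Q_r$ converges in the quadratic Wasserstein distance of the supremum norm. This implies locally uniform convergence in law, and convergence of means and covariances.

\subsection{Mapping to moving walls}

Let $0<H<1$, and let $B$ be a fractional Brownian motion with $\E B(t)^2=t^{2H}/[\Gamma(2H+1)\sin\pi H]$. Its Lamperti transform $X(u)=e^{-Hu}B(e^u)$ is stationary. A Mellin transform of the harmonizable representation of $B$ gives
\be
a(\xi)=\frac{\pi}{\cosh(\pi\xi)\,|\Gamma(-H+i\xi)|^2},
\ee
which satisfies \eqref{eq:a} with $d=1$ by Stirling's formula. The event \eqref{eq:event} becomes
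\be\label{eq:fbm}
B_1(t)\ge\dots\ge B_N(t)\ge Wt^H,\qquad e^{-R}\le t\le e^R .
\ee
The further change of variables $B\mapsto(1-\tau/T)^{2H}B\big(T\tau/(T-\tau)\big)$ gives paths on $[0,T]$ that vanish at both ends. The wall becomes $W[\tau(T-\tau)/T]^H$. For $H=1/2$ we have $a(\xi)=\xi^2+\frac14$, and these are the Brownian bridges and the semicircle of \cite{GS}. The limit $R\to\infty$ removes the regularization at the two endpoints.

Other examples are the Mat\'ern fields $a(\xi)=(1+|\xi|^2)^s$. For $d=2$ and $H=1$ they describe membranes with bending rigidity.

\subsection{Results}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:a}.

(a) For all $N$ and $W$, the fields conditioned on \eqref{eq:event} converge as $R\to\infty$ to a stationary law $P_{N,W}$.

(b) Let $\xe$ be the mean of $X_1(0)$ under $P_{N,W}$, and let $W_+=\max(W,0)$. There are $c,C,N_0>0$, depending only on $d,H,a$, such that for $N\ge N_0$ and all $W$,
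\be\label{eq:xedge}
c\big(W_++N^{\frac d{d+2H}}\big)\le\xe\le C\big(W_++N^{\frac d{d+2H}}\big).
\ee

(c) Set $\ell=(a(0)\,\xe)^{-1/(d+H)}$. There is a stationary ensemble of continuous fields $\cA_1\ge\cA_2\ge\cdots$ on $\R^d$, whose law depends only on $d$ and $H$, with the following property. For every sequence $W_N\in[-\infty,\infty)$, under $P_{N,W_N}$,
\be\label{eq:main}
\Big(\ell^{-H}\big[X_k(\ell t)-\xe\big]\Big)_{k\ge1}\ \longrightarrow\ \big(\cA_k(t)\big)_{k\ge1}\qquad\text{as }N\to\infty .
\ee
\end{theorem}

\begin{theorem}\label{thm:prop}
The limit in \eqref{eq:main} has the following properties, with constants $c,C>0$ that depend on $d$ and $H$.

(a) $\E\cA_1(0)=0$. For all large $k$, we have $ck^\theta\le-\E\cA_k(0)\le Ck^\theta$ and $\Var\cA_k(0)\le Ck^{-c}$.

(b) For $x\ge1$, we have $P(\cA_1(0)\ge x)\ge\exp\big(-Cx^{2(d+H)/(d+2H)}\big)$. The exponent is less than $2$, so $\cA_1(0)$ is neither constant nor Gaussian.

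(c) For $d=1$ and $H=1/2$, the ensemble $(\cA_k(t))$ has the law of $\big(2^{-1/3}[\mathsf A_k(2^{-1/3}t)-\E\mathsf A_1(0)]\big)$, where $\mathsf A$ is the stationary Airy line ensemble.
\end{theorem}

In particular, for large $N$ the standard deviation of the top field is of order $\big(W_++N^{d/(d+2H)}\big)^{-H/(d+H)}$. For the fractional Brownian motions \eqref{eq:fbm}, with $R\to\infty$ and $W$ fixed, $B_1(1)$ has mean of order $N^{1/(1+2H)}$ and fluctuations of order
\be
N^{-H/[(1+H)(1+2H)]}.
\ee
At $H=1/2$ these are the familiar $N^{1/2}$ and $N^{-1/6}$. Theorem \ref{thm:prop}(c) also gives the Tracy--Widom GUE law for non-Markov processes, such as a sum of two independent Ornstein--Uhlenbeck processes with different rates.

The argument runs as follows, in the units of \eqref{eq:main}. The $k$-th gap carries a pressure of order $k$, which forces it to be small. Small gaps are stiff, so a deep field $X_{K+1}$ is nearly flat. Replacing it by a flat wall moves the top $K$ fields by a total energy $o(K)$ per unit volume. Some deep field therefore moves by $o(1)$, and the maximum principle carries this bound to the top. What remains is a problem with a fixed number $K$ of fields.

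\section{Detailed derivation}
\label{sec:derivation}

\subsection{Periodic regularization and tools}

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $d,H,a$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\Ent$ for relative entropy. We set $\sigma=\frac12\min(H,1)$, so that the Sobolev space $H^s$ embeds in the H\"older space $C^\sigma$.

For $\ell>0$ let $a_\ell(\xi)=\ell^{2s}a(\xi/\ell)$. Uniformly in $\ell$,
\be\label{eq:symbol}
a_\ell(\xi)\asymp(\ell+|\xi|)^{2s},\qquad|\nabla a_\ell(\xi)|\le C(\ell+|\xi|)^{2s-1},\qquad|\check a_\ell(t)|\le C|t|^{-d-2s}\quad(t\ne0).
\ee
Here $\check a_\ell$ is the convolution kernel of the multiplier $a_\ell$. Its bound is \cite[Ch.~VI, \S4]{Stein} for $\ell=1$, and is invariant under scaling.

We work on the torus of period $L$, with $0<\ell\le1$ and $L\ge1/\ell$. Let $A$ be the Fourier multiplier $a_\ell$, and put
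\[
\cE(u,v)=\int u\,Av,\qquad\cE(u)=\cE(u,u),\qquad\eta=a_\ell(0).
\]
For vector-valued functions we sum over components. Let $\gamma$ be the centered Gaussian measure on continuous fields with Cameron--Martin form $\cE$. The \emph{periodic model} $P$ is $\gamma$ conditioned on $X_1\ge\dots\ge X_N\ge W$ everywhere. The \emph{original units} are $\ell=1$. The map $X\mapsto\ell^{-H}X(\ell\,\cdot)$ sends the model with parameters $(1,L,W)$ to the one with $(\ell,L/\ell,\ell^{-H}W)$.

We use three standard consequences of log-concavity.

\emph{Shifts.} Consider a probability measure proportional to $e^{-V}\mathbf 1_{\cC}\,d\gamma$, where $V$ is continuous and linear and $\cC$ is closed and convex. For $u$ in the Cameron--Martin space and $\delta\in\R$,
\be\label{eq:shift}
\frac{\int_{\cC+\delta u}e^{-V}d\gamma}{\int_{\cC}e^{-V}d\gamma}
=e^{-\delta V(u)-\delta^2\cE(u)/2}\;\E e^{-\delta\cE(X,u)}
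\le e^{-\delta[V(u)+\E\,\cE(X,u)]}.
\ee
The equality is the Cameron--Martin formula. The left side is log-concave in $\delta$ \cite{Pre,Bor}, and the inequality bounds its logarithm by the tangent at $0$. It follows that every centered linear functional is sub-Gaussian, with variance parameter at most its variance under $\gamma$. This holds for any centered Gaussian measure in place of $\gamma$.

\emph{Marginals.} Linear functionals have log-concave laws. For such a variable all $L^p$ norms are comparable, and the density is at most the inverse of the standard deviation. If it is nonnegative with mean $h$, it exceeds $x$ with probability at most $Ce^{-cx/h}$.

\emph{Transport.} If $P_0=\gamma(\cdot\mid\cC)$, any law $P_1$ can be coupled to $P_0$ so that
\be\label{eq:T2}
\E\,\cE(X-X')\le2\Ent(P_1|P_0).
\ee
In finite dimension this is Talagrand's inequality for strongly log-concave measures \cite{Tal,OV}. Here it follows by projecting on finitely many Gaussian coordinates, since $\cE$ is lower semicontinuous for uniform convergence.

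We also need a sampling inequality of a known type \cite{NWW}. Let $|u|_{s,Q}$ be the Sobolev--Slobodeckij seminorm of order $s$ on a cube $Q$. For disjoint cubes, $\sum_Q|u|_{s,Q}^2\le C\cE(u)$. For a stationary random $u$ this gives $\E|u|^2_{s,Q}\le C|Q|L^{-d}\,\E\,\cE(u)$.

\begin{lemma}\label{lem:sampling}
There is an even integer $M$ such that, if a cube $Q$ of side $r$ is cut into $M^d$ equal cells $J$, then
\[
\sup_Q|u|\le2\max_J\min_J|u|+Cr^H|u|_{s,Q}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $r=1$. By the Sobolev embedding, the oscillation of $u$ on a cell is at most $CM^{-\sigma}(\sup_Q|u|+|u|_{s,Q})$. Choose $M$ with $CM^{-\sigma}\le1/2$.
\end{proof}

The last tool is a finite-dimensional form of the coupling in \cite{FuS}.

\begin{lemma}\label{lem:langevin}
Let $U,U'$ be uniformly convex functions on $\R^n$ with Lipschitz gradients. The probability measures proportional to $e^{-U}$ and $e^{-U'}$ have a coupling $(x,x')$ such that
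\[
\E\big[(x_i-x_i')\big(\partial_iU(x)-\partial_iU'(x')\big)\big]=0\qquad\text{for every }i.
\]
\end{lemma}

\begin{proof}
Run the two Langevin equations with the same noise, each from its equilibrium law. The pair is a Feller process with fixed marginals, so time averaging yields a stationary coupling. The noise cancels in $x_i-x_i'$. The time derivative of $(x_i-x_i')^2$ is therefore $-2$ times the quantity in brackets, and its mean vanishes.
\end{proof}

To apply this lemma we discretize. For a finite grid $G$ in the torus, let $Ix$ be the function of least energy $\cE$ with values $x$ on $G$. It is $\cE$-orthogonal to all functions that vanish on $G$. Under $\gamma$ we have $X=Ix+X^\perp$. The vector $x=X|_G$ has density proportional to $e^{-\cE(Ix)/2}$, and $X^\perp$ is independent of $x$. We always give two coupled fields the same $X^\perp$, so their difference is $I(x-x')\in H^s$.

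\subsection{Pressure, gaps and the position of the edge}

Put $X_{N+1}=W$, and define the gaps, the mean heights and the pressures by
\be
y_k=X_k-X_{k+1},\qquad m_k=\E X_k(t),\qquad p_k=\eta\,(m_1+\dots+m_k).
\ee
By translation invariance, $\E\,\cE(X_k,\zeta)=\eta m_k\int\zeta$ for smooth $\zeta$. Raising all fields by a constant preserves the constraints. Differentiating the equality in \eqref{eq:shift} at $\delta=0$ thus gives $p_N\ge0$, with equality if $W=-\infty$.

\begin{lemma}\label{lem:gaps}
Suppose that $p_k\ge k/2$. Then, for every cube $J$ in the torus,
\be\label{eq:touch}
\big\|\min_Jy_k\big\|\le\frac C{k|J|}.
\ee
For every cube $Q$ of side $k^{-1/(d+H)}$ we have $\|\sup_Qy_k\|\le Ck^{\theta-1}$. In particular $\E y_k(t)\le Ck^{\theta-1}$.
\end{lemma}

\begin{proof}
Take a smooth $\zeta$ with $0\le\zeta\le\mathbf 1_J$. If $\min_Jy_k\ge\delta$, lowering the top $k$ fields by $\delta\zeta$ respects the constraints. By \eqref{eq:shift}, this event has probability at most $\exp(-\delta p_k\int\zeta)$. This proves \eqref{eq:touch}.

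Let $r=k^{-1/(d+H)}$. Split $y_k=y^{\rm lo}+y^{\rm hi}$ into frequencies $|\xi|\le1/r$ and $|\xi|>1/r$. All nonzero Fourier modes have mean zero. The sub-Gaussian bound and chaining give $\|\sup_Q|y^{\rm hi}|\|\le Cr^H$. The sub-Gaussian bound also gives
\[
\E|y^{\rm lo}|_{s,Q}^2\le Cr^dL^{-d}\,\#\{\xi\in(2\pi/L)\mathbb Z^d:0<|\xi|\le1/r\}\le C .
\]
Apply Lemma \ref{lem:sampling} to $y^{\rm lo}$, using $\min_J|y^{\rm lo}|\le\min_Jy_k+\sup_Q|y^{\rm hi}|$. We get $\|\sup_Qy_k\|\le C(k^{-1}r^{-d}+r^H)\le Ck^{\theta-1}$.
\end{proof}

For the periodic model, let $\xe$ be the value of $m_1$ in the original units. When $a(0)\xe\ge1$, we define \emph{edge units} by $\ell=(a(0)\xe)^{-1/(d+H)}$. In these units $\eta m_1=1$. Set
\[
n_*=\min\big(N,\lfloor c_*\eta^{-1/\theta}\rfloor\big),
\]
where $c_*$ is a small constant. Then, in edge units,
\be\label{eq:pressure}
\frac k2\le p_k\le k,\qquad m_1-m_{k+1}\le Ck^\theta,\qquad\eta m_{k+1}\ge\frac12\qquad(1\le k\le n_*).
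\ee
This follows by induction. If $\eta m_j\ge1/2$ for all $j\le k$, then $p_j\ge j/2$ for all $j\le k$. Lemma \ref{lem:gaps} gives $m_1-m_{k+1}\le Ck^\theta$, and hence $\eta m_{k+1}\ge1-Cc_*^\theta\ge1/2$.

Lower bounds on the gaps come from entropy.

\begin{lemma}\label{lem:entropy}
For one field and $0<\delta\le1$,
\be\label{eq:ball}
\gamma(\sup|X|\le\delta)\ge\exp(-CL^d\delta^{-d/H}).
\ee
For $2\le n\le N$, let $P^{(n)}$ be the law of the top $n$ fields. Let $\gamma_m$ be the law of $n$ unconditioned fields, all shifted by a constant $m$. Then
\be\label{eq:ent}
\Ent(P^{(n)}|\gamma_m)\ge nL^d\Big[c\Big(\frac n{m_1-m_n}\Big)^{d/H}-C\Big].
\ee
\end{lemma}

\begin{proof}
By scaling, it suffices to prove \eqref{eq:ball} for $\ell=1$. Split $X=\sum_{j\ge0}X^{(j)}$ into dyadic frequency bands, where $X^{(j)}$ has frequencies at most $2^j$ and standard deviation at most $C2^{-jH}$. By Bernstein's inequality, $\sup|X^{(j)}|$ is at most twice the maximum over a grid of $CL^d2^{jd}$ points. Choose $i\ge0$ with $2^{-iH}\asymp\delta$. Require $|X^{(j)}|\le c\delta2^{-|j-i|H/2}$ on the $j$-th grid, for every $j$. This implies $\sup|X|\le\delta$. By \v Sid\'ak's inequality \cite{Sid}, its probability is at least the product of the one-point probabilities. Minus its logarithm is therefore at most
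\[
CL^d\Big[\sum_{j\le i}2^{jd}(1+i-j)+\sum_{j>i}2^{jd}\exp(-c2^{(j-i)H})\Big]\le CL^d2^{id}.
\]

For \eqref{eq:ent}, note that the gaps $y_k$ with odd $k<n$ are independent under $\gamma_m$. The entropy is thus at least the sum of their relative entropies. Fix such a $k$, and let $h=\E y_k(t)$. Let $y^\Lambda$ be the part of $y_k$ with frequencies $|\xi|\le\Lambda$, where $\Lambda\ge1$. Under $\gamma_m$, the variable $\cE(y^\Lambda)/2$ is chi-squared with at least $c(L\Lambda)^d$ degrees of freedom. Under $P$, its mean is at most $C\Lambda^{2s}L^dh^2$. The variational formula for entropy, tested on $-\cE(y^\Lambda)/2$, gives the lower bound $L^d(c\Lambda^d-C\Lambda^{2s}h^2)$. Take $\Lambda$ to be a small multiple of $h^{-1/H}$ when this is at least $1$, and use nonnegativity otherwise. The entropy of $y_k$ is then at least $L^d(ch^{-d/H}-C)$. Sum over odd $k$ and apply Jensen's inequality.
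\end{proof}

\begin{proposition}\label{prop:edge}
The bounds \eqref{eq:xedge} hold for the periodic model, uniformly in its period. The upper bound holds for every $N\ge1$.
\end{proposition}

\begin{proof}
For the upper bound we may assume $a(0)\xe\ge1$. If $n_*=N$, then \eqref{eq:pressure} gives $\xe\le2W$ in the original units. Otherwise $N\ge c_*\eta^{-1/\theta}=c\,\xe^{2s/d}$.

For the lower bound we use the original units. Since $\xe\ge W$, we may assume $W\le N^{d/2s}$. Take $\delta=N^{-H/s}$, and confine each $X_k$ within $\delta$ of the constant $W_++(2N-2k+1)\delta$. This implies the constraints. A symmetric set shifted by $u$ keeps at least the fraction $e^{-\cE(u)/2}$ of its Gaussian measure. Hence \eqref{eq:ball} gives
\[
\Ent(P|\gamma)\le CNL^d\big[(W_++N\delta)^2+\delta^{-d/H}\big]\le CL^dN^{1+d/s}.
\]
With $n=\lceil N/2\rceil$, \eqref{eq:ent} yields $m_1-m_n\ge cN^{d/2s}$. Finally, $0\le\sum_{k\le N}m_k\le Nm_1-\frac N2(m_1-m_n)$.
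\end{proof}

\subsection{Rigidity of the deep fields}

\begin{proposition}\label{prop:rigid}
There is a constant $K_0$ such that, in edge units and for $K_0\le K\le n_*/2$,
\be\label{eq:rigid}
\Big\|\sup_{Q_1}|X_K-m_K|\Big\|\le CK^{-c}.
\ee
\end{proposition}

\begin{proof}
Since $2s>d+H$, we can fix $b$ with
\[
\frac1{2s}<b<\frac1{d+H}.
\]
Define $\epsilon>0$ by $3\epsilon=H\big(\frac1{d+H}-b\big)$. Let $S$ be the cube of side $\rho=K^{-c_1}$ centered at the origin, where $0<c_1<b$ and $c_1d<2sb-1$.

\emph{Step 1: extracting bumps.} Call an index $k$ \emph{marked} if $K\le k\le n_*$ and $n_*-k$ is even. For each marked $k$, cut $S$ into equal cells $J$ of side $r_k\asymp k^{-b}$, with a multiple of $M$ cells along each side. A cell is understood to carry its index $k$. Fix a smooth $\zeta$ supported inside the centered unit cube, with $0\le\zeta\le\zeta(0)=1$. For a cell with center $t_J$, let
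\[
\zeta_J(t)=c_0r_k^H\,\zeta\big((t-t_J)/r_k\big).
\]
We have $a_\ell(\xi)\le Cr_k^{-2s}(1+r_k|\xi|)^{2\lceil s\rceil}$, and the bumps of index $k$ have disjoint supports. For a small constant $c_0\le1$ it follows that $\cE(\sum_Jz_J\zeta_J)\le\frac12\sum_Jz_J^2$ for all real coefficients $z_J$. The covariance $\sum_J\zeta_J\otimes\zeta_J$ is therefore dominated by that of $X_k$. Before conditioning, we can thus write
\[
X_k=\tilde X_k+\sum_Jz_J\zeta_J\quad(k\text{ marked}),\qquad X_k=\tilde X_k\quad(\text{otherwise}).
\]
The $z_J$ are independent standard normal variables. The field $\tilde X$ is Gaussian and independent of them, with Cameron--Martin form $\tilde\cE\ge\cE$. As $M$ is even, the origin is a vertex of the cells, so $\tilde X_K(0)=X_K(0)$.

No two marked indices are adjacent. Each constraint $y_i(t)\ge0$ therefore involves at most one $z_J$. The constraints that involve $z_J$ say that $-\alpha_J\le z_J\le\beta_J$, where
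\[
\alpha_J=\inf_{\zeta_J>0}\frac{\tilde y_k}{\zeta_J},\qquad\beta_J=\inf_{\zeta_J>0}\frac{\tilde y_{k-1}}{\zeta_J},
\]
and $\tilde y$ denotes the gaps of $\tilde X$. Both are concave functions of $\tilde X$. Integrating out $z$, we find that the conditioned law of $\tilde X$ is its Gaussian law, restricted to a convex set and weighted by
\be\label{eq:effective}
\exp\Big(-\sum_J\Phi(\alpha_J,\beta_J)\Big),\qquad\Phi(\alpha,\beta)=-\log\int_{-\alpha}^{\beta}e^{-z^2/2}dz .
\ee
Here $\Phi=+\infty$ if $\alpha+\beta\le0$. The function $\Phi$ is convex, and decreasing in each variable.

\emph{Step 2: a likely convex event.} Let $\bar\alpha_J\ge\alpha_J$ and $\bar\beta_J\ge\beta_J$ be the two ratios above, evaluated at $t_J$. Let $\mathcal G$ be the event that
\[
\bar\alpha_J\le k^\epsilon,\qquad\bar\beta_J\le k^\epsilon,\qquad\bar\alpha_J+\bar\beta_J\le k^{-2\epsilon}
\]
for all marked $k$ and all their cells. It is a convex event for $\tilde X$. We have
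\[
\bar\alpha_J=\frac{y_k(t_J)}{c_0r_k^H}-z_J,\qquad\bar\beta_J=\frac{y_{k-1}(t_J)}{c_0r_k^H}+z_J .
\]
After conditioning, the two fractions are nonnegative and log-concave. Their means are at most $Ck^{-3\epsilon}$ by Lemma \ref{lem:gaps}. The variable $z_J$ is sub-Gaussian with variance parameter $1$. Gaussian regression gives $\E[z_J|X]=\cE(X_k,\zeta_J)$, so its mean is $\eta m_k\int\zeta_J\in[0,1]$. Thus, if $K_0$ is large,
\[
P(\mathcal G^c)\le\sum_{k\ge K}Ck^{bd}e^{-ck^\epsilon}\le\tfrac12 .
\]

\emph{Step 3: strict convexity on $\mathcal G$.} In the variables $\lambda=\alpha+\beta$ and $x=(\beta-\alpha)/2$,
\[
\Phi=\frac{x^2}2-\log\lambda-\log\int_{-1/2}^{1/2}e^{-x\lambda u-\lambda^2u^2/2}\,du .
\]
On $\mathcal G$, wherever the weight is positive, $0<\lambda\le k^{-2\epsilon}$ and $|x|\le k^\epsilon$. The first two terms have Hessian $\operatorname{diag}(1,\lambda^{-2})$. The last term is a smooth function of $(x\lambda,\lambda)$. Its derivatives $\partial_x^2$, $\partial_x\partial_\lambda$ and $\partial_\lambda^2$ are $O(\lambda^2)$, $O(1)$ and $O(1+x^2)$, respectively. For large $K_0$, the Hessian of $\Phi$ is therefore at least $\frac12\operatorname{diag}(1,\lambda^{-2})$. In the variables $(\alpha,\beta)$ it is at least $\frac14$ times the identity.

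Now move $\tilde X$ at unit speed in a Cameron--Martin direction $v$, with $v_{N+1}=0$. If $v_k-v_{k+1}$ has no zero in $J$, it has constant sign there. Hence $\alpha_J$ changes at a rate of absolute value at least $r_k^{-H}\min_J|v_k-v_{k+1}|$. The analogous bound holds for $\beta_J$. The second derivatives of $\alpha_J$ and $\beta_J$ contribute nonnegatively to that of $\Phi(\alpha_J,\beta_J)$, since they are concave and $\Phi$ is decreasing. So within $\mathcal G$ the total energy, Gaussian part included, has second derivative at least $c\cD(v)$ in the sense of distributions, where
\be
\cD(v)=\sum_{k=1}^N\cE(v_k)+\sum_{i=K}^{n_*}q_i,\qquad
q_i=\cE(v_i-v_{i+1})+r_i^{-2H}\sum_J\min_J|v_i-v_{i+1}|^2 .
\ee
In $q_i$, the cells and their side $r_i\asymp i^{-b}$ are those of the marked index among $i$ and $i+1$.

\emph{Step 4: $\cD$ controls $v_K(0)$.} Let $\phi=\rho^{-d}\phi_0(\cdot/\rho)$ be supported in $S$. Here $\phi_0$ is a fixed smooth function with integral $1$, whose moments of orders $1,\dots,\lfloor H\rfloor$ vanish. Cauchy--Schwarz in Fourier space gives
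\[
\Big|v_K(0)-\int\phi v_K\Big|^2\le C\rho^{2H}\cE(v_K).
\]
Apply Lemma \ref{lem:sampling} to blocks of $M^d$ cells and sum over the blocks. Since $d+2H=2s$, this gives $\int_S|v_i-v_{i+1}|^2\le Cr_i^{2s}q_i$. Therefore
\be\label{eq:wire}
\Big(\sum_{i=K}^{n_*}\Big|\int\phi\,(v_i-v_{i+1})\Big|\Big)^2\le C\rho^{-d}\sum_{i\ge K}i^{-2sb}\,\cD(v)\le CK^{c_1d+1-2sb}\,\cD(v).
\ee
If $n_*=N$, this bounds $|\int\phi v_K|^2$, because $v_{N+1}=0$. If $n_*<N$, it bounds $|\int\phi(v_K-\bar v)|^2$, where $\bar v$ is the average of $v_k$ over $n_*/2<k\le n_*$. In that case $n_*\asymp\ell^{-2s/\theta}$. An unconditioned field has variance at most $C\ell^{-2H}$, so
\[
\sup|\bar v|^2\le C\ell^{-2H}\cE(\bar v)\le Cn_*^{\theta H/s-1}\,\cD(v).
\]
The exponent is negative. In both cases, $v_K(0)^2\le CK^{-c}\,\cD(v)$.

\emph{Step 5: the variance.} Expand $\tilde X$ in an orthonormal basis of its Cameron--Martin space. Condition on $\mathcal G$ and on all coordinates after the first $n$. By Steps 3 and 4, the resulting finite-dimensional energy stays convex after subtracting $\tilde X_K(0)^2/(2\Delta)$, where $\Delta=CK^{-c}$. By \cite{Pre,BL}, the conditional variance of $\tilde X_K(0)$ is at most $\Delta$. The tail $\sigma$-field of the coordinates is trivial, by absolute continuity. Letting $n\to\infty$ gives $\Var(X_K(0)\mid\mathcal G)\le\Delta$.

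By Chebyshev's inequality, $X_K(0)$ lies in a fixed interval of length $4\sqrt\Delta$ with probability at least $3/8$. Its law is log-concave, so the bound on its density gives $\Var X_K(0)\le CK^{-c}$.

Finally, $\|X_K(t)-X_K(0)\|\le C|t|^\sigma$ for $t\in Q_2$. For frequencies $|\xi|\le1$ this follows from stationarity and the variance bound. For the other frequencies it follows from the sub-Gaussian bound. The same norm is also at most $CK^{-c}$, hence at most $CK^{-c/2}|t|^{\sigma/2}$. All $L^p$ norms of the increment are comparable, so Kolmogorov's criterion gives \eqref{eq:rigid}.
\end{proof}

\subsection{A maximum principle and the mapping to a flat wall}

For a continuous function $g$ on the torus, let $P^n_g$ be the law of $n$ fields conditioned on $X_1\ge\dots\ge X_n\ge g$. In the periodic model, the top $n$ fields have law $P^n_{X_{n+1}}$ given the others.

\begin{proposition}\label{prop:max}
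If $g-g'\in H^s$, then $P^n_g$ and $P^n_{g'}$ have a coupling such that
\be
\frac1j\sum_{k=1}^j\E\,\cE(X_k-X_k')\le\cE(g-g')\qquad\text{for all }j\le n .
\ee
\end{proposition}

\begin{proof}
First impose the constraints only on a grid $G$, and only through a penalty. Use the \emph{gaps} $y_i(t)$, $t\in G$, as coordinates. The energy is
\[
U(y)=\frac12\sum_{k=1}^n\cE\Big(I\Big(g+\sum_{i=k}^ny_i\Big)\Big)+\Lambda\sum_{i,t}\min(y_i(t),0)^2 ,
\]
and $U'$ is defined in the same way with $g'$. Couple the two by Lemma \ref{lem:langevin}. Put $w_k=X_k-X_k'$ for $k\le n$, $w_{n+1}=I(g-g')$ and $e_k=\E\,\cE(w_k)$.

Sum the identity of Lemma \ref{lem:langevin} over $i\le j$ and $t\in G$. The penalty contributes a nonnegative amount, since it is a sum of convex functions of single coordinates. Changing the first $j$ gaps by $y_i-y_i'$ moves the $k$-th field by $w_k-w_{j+1}$ if $k\le j$. It does not move the other fields. Hence
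\[
\sum_{k\le j}\E\,\cE(w_k-w_{j+1},w_k)\le0 .
\]
Since $2\cE(w_{j+1},w_k)\le\cE(w_{j+1})+\cE(w_k)$, the average of $e_1,\dots,e_j$ is at most $e_{j+1}$. These averages are therefore nondecreasing in $j$. The last one is at most $e_{n+1}\le\cE(g-g')$.

Let $\Lambda\to\infty$, and then let $G$ increase to a dense set. The marginals converge weakly to $P^n_g$ and $P^n_{g'}$. The bounds pass to any limit of the couplings, by lower semicontinuity.
\end{proof}

We now work in edge units, with $K_0\le K\le n_*/2-1$. Put $m=m_{K+1}$ and $P'=P^K_m$. This is again a periodic model, and we mark its quantities with primes. By \eqref{eq:pressure}, $p_k'\ge k\eta m\ge k/2$. Lemma \ref{lem:gaps} then gives $m_1'\le m+CK^\theta$, so that $p_K'\le CK$.

\begin{proposition}\label{prop:flat}
Let $j+1<K/2$ and $1\le R<L/2$. The first $j$ gaps under $P$ and $P'$ can be coupled so that
\be\label{eq:flat}
\Big\|\sup_{Q_R}|y_k-y_k'|\Big\|\le CR^{-d}+C\sqrt j\,R^sK^{-c}\qquad(k\le j).
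\ee
\end{proposition}

\begin{proof}
Let $F(g)=-\log\gamma(X_1\ge\dots\ge X_K\ge g)$, which increases with $g$. Take $g=X_{K+1}$, sampled from $P$. Let $(\zeta_i)$ be a smooth partition of unity of the torus at unit scale. Set
\[
u=\sum_i\zeta_i\sup_{\operatorname{supp}\zeta_i}|g-m| .
\]
This is a smooth function determined by $g$, and $u\ge|g-m|$. For $f=g$ and for $f=m$ we have $f-u\le g\wedge m\le f$. So \eqref{eq:shift}, with $\delta=-1$, gives
\[
\Ent(P^K_f|P^K_{g\wedge m})=F(f)-F(g\wedge m)\le F(f)-F(f-u)\le\E_{P^K_f}\sum_{k\le K}\cE(X_k,u).
\]
Under both $P$ and $P'$, the variable $\sum_{k\le K}\cE(X_k,\zeta_i)$ has mean $O(K)$ and variance $O(K)$. Average over $g$, and use Cauchy--Schwarz and Proposition \ref{prop:rigid} for each of the $O(L^d)$ indices $i$. For both choices of $f$ we obtain
\be\label{eq:tension}
\E\big[F(f)-F(g\wedge m)\big]\le CL^dK^{1-c}.
\ee

Apply \eqref{eq:T2} twice with $P_0=P^K_{g\wedge m}$, glue the couplings and average over $g$. This couples the top $K$ fields of $P$ to $P'$, with $\sum_{k\le K}\E\,\cE(X_k-X_k')\le CL^dK^{1-c}$. Some deterministic index $n\in[K/2,K]$ therefore satisfies $\E\,\cE(X_n-X_n')\le CL^dK^{-c}$. Keep the pair $(X_n,X_n')$, and resample the fields above it using Proposition \ref{prop:max}. The marginal laws of the top $n$ fields are unchanged, and now
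\[
\sum_{k\le j+1}\E\,\cE(X_k-X_k')\le CjL^dK^{-c}.
\]

Apply a common uniform translation to make the coupling stationary. Then $\E|y_k-y_k'|^2_{s,Q_R}\le CjR^dK^{-c}$. On any cell $J$, the function $y_k-y_k'$ is somewhere at most $\min_Jy_k$ and somewhere at least $-\min_Jy_k'$. By continuity,
\be\label{eq:ivt}
\min_J|y_k-y_k'|\le\min_Jy_k+\min_Jy_k' .
\ee
Lemma \ref{lem:sampling} on $Q_R$, together with \eqref{eq:touch}, now gives \eqref{eq:flat}.
\end{proof}

\subsection{Boundary conditions and the limit $R\to\infty$}

To compare different tori we need to localize. A \emph{local model} is a law of $n$ fields on the torus of the form
\be\label{eq:local}
\text{const}\times\exp\Big(-\nu\int_D\sum_kY_k\Big)\,\mathbf 1\{Y_1\ge\dots\ge Y_n\ge W\text{ on }D\}\;\gamma^O(dY).
\ee
We require that either $\nu=0$, or $\nu>0$ and $W=0$. The set $D$ is a closed cube or the torus. The set $O\supset D$ is an open cube or the torus. The Gaussian measure $\gamma^O$ has the form $\cE$ on the $H^s$ functions that vanish outside $O$. For a periodic function $w$, define
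\be\label{eq:tail}
T_r(w)=\sum_{i\ge0}4^{-si}\sup_{Q_{2^ir}}|w|,\qquad\text{so that}\qquad T_{r/2}(w)=\sup_{Q_{r/2}}|w|+4^{-s}T_r(w).
\ee

\begin{lemma}\label{lem:local}
Consider two local models with the same $n,\nu,W$, whose sets $D$ both contain $Q_R$, where $4R<L$. They have a coupling such that $w=Y-Y'$ satisfies, for all $0<r\le R$,
\be\label{eq:cacc}
\Big\|\sup_{Q_{r/2}}|w|\Big\|\le C(1+\ell r)^{-H}\|T_r(w)\|,\qquad
\big\|\,[w(r\,\cdot)]_{C^\sigma(Q_{1/2})}\big\|\le C\|T_r(w)\| .
\ee
Here $[\,\cdot\,]_{C^\sigma}$ is the H\"older seminorm, and $C$ may depend on $n$.
\end{lemma}

\begin{proof}
Discretize on a grid $G$, now with the heights as coordinates. Replace the integral in \eqref{eq:local} by a Riemann sum. Replace the constraints on $D$, and the vanishing outside $O$, by $\Lambda$ times the squared distance to the allowed set at each grid point. The two energies have the same convex one-site potentials in $Q_R$. So the coupling of Lemma \ref{lem:langevin} satisfies $\E\,\cE(I(\psi w),w)\le0$ for every smooth $\psi\ge0$ supported in $Q_R$. The function $\psi w-I(\psi w)$ vanishes on $G$, and $w$ is in the range of $I$. Hence
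\be\label{eq:mono}
\E\,\cE(\psi w,w)\le0 .
\ee

Rescale space by $r$, and keep the name $w$. The operator becomes a positive multiple of the multiplier $B$ with symbol $a_\lambda$, where $\lambda=\ell r$. Put $\langle\xi\rangle=1+\lambda+|\xi|$, and let $|u|_{(p)}$ be the $L^2(\R^d)$ norm of $\langle\xi\rangle^p\hat u$. For $j\ge0$, take standard cutoffs $\chi_j$ equal to $1$ on $Q_{1-2^{-j-1}}$ and supported in $Q_{1-3\cdot2^{-j-3}}$. Write $S_j=|\chi_jw|_{(s)}$ and $T=T_1(w)$. With scalar products in $L^2(\R^d)$,
\[
(\chi_j^2w,Bw)=(\chi_jw,B\chi_jw)+(\chi_jw,[\chi_j,B]\chi_{j+1}w)+(\chi_j^2w,B(1-\chi_{j+1})w).
\]
The first term is at least $cS_j^2$, by \eqref{eq:symbol} and the Poincar\'e inequality. The third is at most $C^{j+1}S_jT$ in absolute value, by the kernel bound in \eqref{eq:symbol}. For the second, the gradient bound and $2s>1$ give
\[
|a_\lambda(\xi)-a_\lambda(\xi')|\le C(1+|\xi-\xi'|)^{3s}\langle\xi\rangle^s\langle\xi'\rangle^{s-1}.
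\]
By Young's convolution inequality, the second term is at most $C^{j+1}S_j|\chi_{j+1}w|_{(s-1)}$ in absolute value. Interpolation gives $|\chi_{j+1}w|_{(s-1)}\le CS_{j+1}^\vartheta T^{1-\vartheta}$, with $\vartheta=(s-1)_+/s<1$. Take expectations and use \eqref{eq:mono}. For every $\delta>0$,
\[
\|S_j\|\le C^{j+1}\big(\|S_{j+1}\|^\vartheta\|T\|^{1-\vartheta}+\|T\|\big)\le\delta\|S_{j+1}\|+C_\delta C_0^j\|T\| ,
\]
where $C_0$ does not depend on $\delta$. After enlarging $C_0$, we also have $\|S_j\|=O(C_0^j)$ for each fixed grid and penalty. Choose $\delta=1/(2C_0)$ and iterate, as in \cite{GG}. This gives $\|S_0\|\le C\|T\|$. Both bounds in \eqref{eq:cacc} follow, because $\sup|u|\le C(1+\lambda)^{-H}|u|_{(s)}$ and $[u]_{C^\sigma}\le C|u|_{(s)}$.

It remains to let $\Lambda\to\infty$ and then refine the grid. The Gaussian field pinned at the grid points outside $O$ converges to $\gamma^O$ in every moment of the supremum norm, by martingale convergence. Under $\gamma^O$, the minimum of the gaps over $D$ is almost surely nonzero, since some Cameron--Martin direction increases all gaps on $D$. So the marginals converge to the two local models, with second moments. The bounds \eqref{eq:cacc} pass to a limit of the couplings.
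\end{proof}

For the rest of the paper we set $\kappa=(d+3H)/2$, which lies in $(s,2s)$, and we fix $q\in(\kappa,2s)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Fix $N$ and $W$, use the original units, and let constants depend on $N$ and $W$. Let $P_L$ be the periodic model. Let $P_{L,R}$ be the periodic fields conditioned only on $Q_R$, where $2\le R<L/4$.

Under $P_L$, the means are bounded uniformly in $L$, by Proposition \ref{prop:edge} and $p_N\ge0$. Stationarity and the sub-Gaussian bound then give $\|T_R(X)\|\le CR^{d/2}$.

The event that defines $P_{L,R}$ has probability at least $\exp(-CR^d\log R)$. To see this, shift the symmetric event $\max_k\sup_{Q_R}|X_k|\le C\sqrt{\log R}$ by constants of order $\sqrt{\log R}$, cut off smoothly outside $Q_R$. Gaussian concentration then gives $\|T_R(X)\|\le C(R^d\log R)^{1/2}\le CR^s$ under $P_{L,R}$.

Couple the two laws by Lemma \ref{lem:local}. By \eqref{eq:tail} and the first bound in \eqref{eq:cacc}, we have $\|T_{r/2}(w)\|\le2^{-q}\|T_r(w)\|$ for $r_0\le r\le R$, with $r_0$ a constant. For each fixed $r$, this gives $\|\sup_{Q_r}|w|\|\le C_rR^{s-q}$ uniformly in $L$.

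As $L\to\infty$, the periodic Gaussian fields converge on $Q_R$ to the fields on $\R^d$. So $P_{L,R}$ converges there to the law conditioned on \eqref{eq:event}. The Wasserstein space is complete. Hence this conditioned law as $R\to\infty$, and $P_L$ as $L\to\infty$, converge to a common limit $P_{N,W}$. The limit is stationary because each $P_L$ is. Part (b) follows from Proposition \ref{prop:edge}.
\end{proof}

\section{Large-$N$ asymptotic behavior}
\label{sec:large}

Take any sequence of periodic models with $N\to\infty$, with arbitrary levels $W_N$, and write them in edge units. By Proposition \ref{prop:edge},
\[
\ell\to0,\qquad\eta\to0,\qquad L\to\infty,\qquad n_*\to\infty .
\]
It suffices to prove \eqref{eq:main} for such sequences. Indeed, for each $N$ we can approximate $P_{N,W_N}$ as closely as we wish by a periodic model.

\subsection{A fixed number of fields above a flat wall}

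Fix $K$, and let constants depend on $K$ in this subsection. Let $X'$ have the law $P'=P^K_m$ of Proposition \ref{prop:flat}, and put $Y=X'-m$. By the Cameron--Martin formula, $Y$ is a local model on the whole torus, with $W=0$ and $\nu=\eta m$. By \eqref{eq:pressure}, $\nu\to1$.

We compare $Y$ with a law that does not involve $a$. Let $\gamma_R$ be the Gaussian measure whose Cameron--Martin space consists of the $H^s(\R^d)$ functions supported in $Q_{2R}$, with the form $\cE_0(u)=(2\pi)^{-d}\int|\xi|^{2s}|\hat u|^2d\xi$. Define
\be
\Pi_{K,R}(dY)\propto\exp\Big(-\int_{Q_R}\sum_kY_k\Big)\,\mathbf 1\{Y_1\ge\dots\ge Y_K\ge0\text{ on }Q_R\}\;\gamma_R(dY).
\ee
Let $\operatorname{dist}_r$ be the quadratic Wasserstein distance of the supremum norm on $Q_r$.

\begin{proposition}\label{prop:finite}
For each $r$, $\limsup_{N\to\infty}\operatorname{dist}_r(Y,\Pi_{K,R})$ tends to $0$ as $R\to\infty$ along powers of $2$.
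\end{proposition}

\begin{proof}
Let $Y^R$ be the local model with the same $\nu$, with $D=Q_R$, and with $O$ the interior of $Q_{2R}$.

\emph{Convergence at fixed $R$.} By \eqref{eq:a}, $|a_\ell(\xi)-|\xi|^{2s}|\le o(1)(1+|\xi|^{2s})$ uniformly in $\xi$. For $u$ supported in $Q_{2R}$, periodization changes the energy by at most $CL^{-d-2s}(\int|u|)^2$. By the Poincar\'e inequality, $\cE(u)/\cE_0(u)\to1$ uniformly over such $u$. A field of law $\gamma^O$ is therefore a sum of two independent terms. One is $1-o(1)$ times a field of law $\gamma_R$. The other has covariance at most $o(1)$ times that of $\gamma_R$, and tends to zero by Anderson's inequality. The boundary of the constraint set is $\gamma_R$-null, as in Lemma \ref{lem:local}. Hence $Y^R$ converges to $\Pi_{K,R}$.

\emph{A bound at scale $R$.} Under $\gamma_R$, the field $R^{-H}Y(R\,\cdot)$ has law $\gamma_1$. With a fixed positive probability it is bounded by a constant and satisfies the constraints on $Q_1$. The normalizing constant of $\Pi_{K,R}$ is thus at least $\exp(-CR^{d+H})$. By Fernique's theorem, $\E\sup|Y|^2\le CR^{2H}R^{d+H}=CR^{2\kappa}$ under $\Pi_{K,R}$. For the stationary field $Y$, Lemma \ref{lem:gaps} gives $\|T_R(Y)\|\le CR^{d/2}$.

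Couple $Y$ and $Y^R$ by Lemma \ref{lem:local}. Put $w=Y-Y^R$ and $t_r=\|T_r(w)\|$. For large $N$ we have $\ell R\le1$ and $t_R\le CR^\kappa$.

\emph{Passing to smaller scales.} Let $1\le r\le R$, and cut $Q_{r/2}$ into $M_1^d$ equal cells $J$. Let $y_k'$ and $y^R_k$ be the gaps of $Y$ and $Y^R$. Heights are sums of gaps, so \eqref{eq:ivt} and the H\"older bound in \eqref{eq:cacc} give
\be\label{eq:onestep}
\Big\|\sup_{Q_{r/2}}|w|\Big\|\le CM_1^{-\sigma}t_r+C\sum_{k,J}\Big(\big\|\min_Jy_k'\big\|+\big\|\min_Jy_k^R\big\|\Big).
\ee
Fix $M_1$ so large that $CM_1^{-\sigma}+4^{-s}\le2^{-q}$. By \eqref{eq:touch}, the terms with $y_k'$ are at most $Cr^{-d}$.

For the terms with $y_k^R$, let $0\le\zeta\le\mathbf 1_J$ be a bump of fixed shape, scaled to $J$. By \eqref{eq:symbol}, $|\cE(w_i,\zeta)|\le Cr^{d-2s}T_r(w)$. Arguing as in Lemma \ref{lem:gaps}, we see from \eqref{eq:shift} that $\min_Jy_k^R$ has an exponential tail with rate at least
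\[
k\nu\int\zeta+\sum_{i\le k}\E\,\cE(Y_i^R,\zeta)=p_k'\int\zeta-\sum_{i\le k}\E\,\cE(w_i,\zeta)\ge cr^d-Cr^{d-2s}t_r .
\]
Combining this with \eqref{eq:tail} and \eqref{eq:onestep}, we find a constant $c_2>0$ such that
\[
t_r\le c_2r^{2s}\qquad\Longrightarrow\qquad t_{r/2}\le2^{-q}t_r+Cr^{-d}.
\]
Downward induction over dyadic $r$ now gives
\[
t_r\le C(r/R)^qR^\kappa+Cr^{-d}\qquad(r_0\le r\le R).
\]
The induction can continue because the right side is at most $Cr^\kappa$. This is below $c_2r^{2s}$ once $r$ exceeds a constant $r_0$. Since $q>\kappa$, the bound tends to $0$ if we let $R\to\infty$ and then $r\to\infty$. It dominates $\|\sup|w|\|$ on any fixed cube, which proves the proposition.
\end{proof}

\subsection{The edge limit}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Fix $j$, $r$ and $\delta>0$. In Proposition \ref{prop:flat}, choose first the cube and then $K$ large. For large $N$, the first $j$ gaps of $P$ are then within distance $\delta$ of those of $P'$ on $Q_r$. By Proposition \ref{prop:finite}, the latter are within $\delta$ of the first $j$ gaps of $\Pi_{K,R}$, if $R$ and then $N$ are large.

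The law $\Pi_{K,R}$ does not depend on $N$. So the laws of $(y_1,\dots,y_j)$ on $Q_r$ form a Cauchy sequence for $\operatorname{dist}_r$. Moreover, $\Pi_{K,R}$ depends only on $K,R,d,H$. Given two sequences of models, possibly with different functions $a$, we can use the same $K$ and $R$ for both. Their gaps therefore have the same limit.

The heights are recovered from the gaps. For $k<n$,
\be\label{eq:heights}
X_k-m_1=\sum_{i=k}^{n-1}y_i-\sum_{i=1}^{n-1}\E y_i(0)+(X_n-m_n).
\ee
For fixed $n$, the two sums converge to a limit that depends only on $d$ and $H$. By Proposition \ref{prop:rigid} and stationarity, $\|\sup_{Q_r}|X_n-m_n|\|\le C_rn^{-c}$ for $n\ge K_0$ and all large $N$. Letting $n\to\infty$ shows that $(X_k-m_1)_{k\le j}$ is also Cauchy, with a limit that depends only on $d$ and $H$. These limits are consistent in $j$ and $r$, so they define an ensemble $\cA$. Order and stationarity pass to the limit.
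\end{proof}

\subsection{Mean heights and upper tail}

\begin{proof}[Proof of Theorem \ref{thm:prop}(a) and (b)]
The centering gives $\E\cA_1(0)=0$. The upper bounds in (a) are \eqref{eq:pressure} and \eqref{eq:rigid}.

For the lower bound we use the notation of Proposition \ref{prop:flat}. Convexity of entropy, the Cameron--Martin formula and \eqref{eq:tension} give
\[
\Ent(P^{(K)}|\gamma_m)\le\E F(g)-\tfrac12K\eta m^2L^d-\eta mL^d\sum_{k\le K}(m_k-m)\le F(m)-\tfrac12K\eta m^2L^d+CKL^d .
\]
To bound $F(m)$, confine the $K$ fields to consecutive strips of width $2\delta$ above $m$, with $\delta=K^{\theta-1}$. As in Proposition \ref{prop:edge}, and using $\eta m\le1$ and $\eta K^\theta\le C$,
\[
F(m)-\tfrac12K\eta m^2L^d\le CKL^d\big[K\delta+\eta(K\delta)^2+\delta^{-d/H}\big]\le CL^dK^{1+\theta}.
\]
Now \eqref{eq:ent} gives $m_1-m_K\ge cK^{1-\theta H/d}=cK^\theta$. This passes to the limit.

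For (b), note that $\Var X_1(0)$ is bounded, by Theorem \ref{thm:main}(c). Choose $C_1$ such that $X_1(0)\ge m_1-C_1$ with probability at least $3/4$. Let $u=(x+C_1)\zeta(\cdot/r)$, where $r=x^{1/2s}$ and $\zeta\ge0$ is a fixed bump with $\zeta(0)=1$. The variable $\cE(X_1,u)$ has mean $\int u$ and variance at most $\cE(u)$. With probability at least $1/2$, both
\[
X_1(0)\ge m_1-C_1\qquad\text{and}\qquad\cE(X_1,u)\le\int u+2\sqrt{\cE(u)}
\]
hold. Adding $u$ to $X_1$ preserves the constraints. By the Cameron--Martin formula,
\[
P\big(X_1(0)-m_1\ge x\big)\ge\frac12\exp\Big(-\int u-2\sqrt{\cE(u)}-\frac12\cE(u)\Big).
\]
For large $N$, both $\int u\le Cxr^d$ and $\cE(u)\le Cx^2r^{-2H}$ are at most $Cx^{1+d/2s}$. The event is closed, so the lower bound passes to the limit.
\end{proof}

\subsection{The locally Brownian case}

\begin{proof}[Proof of Theorem \ref{thm:prop}(c)]
By Theorem \ref{thm:main}(c), one example suffices. Take $a(\xi)=\xi^2+\frac14$ and $W=-\infty$. By the Karlin--McGregor formula, the limit $R\to\infty$ selects the ground state of $N$ fermions in the potential $V(x)=x^2/8$. So $P_{N,-\infty}$ is the stationary Dyson process of the GUE, whose edge is at $2\sqrt N$. It is known \cite{TW04,CH} that
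\[
N^{1/6}\big[X_k(2N^{-1/3}t)-2\sqrt N\big]\longrightarrow\mathsf A_k(t)
\]
in finite-dimensional distributions. Since $\xe\sim2\sqrt N$, we have $\ell\sim2^{2/3}N^{-1/3}$. Comparing with \eqref{eq:main} shows that $\cA_k(t)$ has the law of $2^{-1/3}\mathsf A_k(2^{-1/3}t)$ plus a deterministic constant, jointly in $k$ and $t$. The constant is fixed by $\E\cA_1(0)=0$.
\end{proof}

For this function $a$ and any wall, the Tracy--Widom scale is thus $2^{-1/3}\ell^{1/2}=[2V'(\xe)]^{-1/3}$. This agrees with the width of the soft edge used in \cite{GS}.

\section{Conclusion}
\label{sec:conclusion}

We have shown that non-crossing stationary Gaussian fields satisfying \eqref{eq:a}, above a constant wall of any height, have an edge limit that depends only on $d$ and $H$. The $k$-th field of the limit lies at mean depth of order $k^{d/(d+H)}$. So the number of fields whose mean is within a distance $x$ of the edge grows like $x^{1+H/d}$. This extends the power $3/2$ that corresponds to the square-root edge of a Fermi gas.

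Several questions remain. We used stationarity to compute the pressure on each gap. For fractional Brownian motion this restricts us to the walls $Wt^H$, although we expect the same limit above other regular walls. We determined $\xe$ only up to constant factors, and we proved only a lower bound on the upper tail of $\cA_1(0)$. The exponent in that bound equals the Tracy--Widom value $3/2$ in the Brownian case, and we expect it to be sharp in general. Finally, it would be interesting to know whether the law of $\cA_1(0)$ has an explicit description for some $(d,H)\ne(1,1/2)$.

\begin{thebibliography}{99}
\bibitem{FS} P. L. Ferrari and H. Spohn, Ann. Probab. \textbf{33}, 1302 (2005).
\bibitem{GS} T. Gauti\'e and N. R. Smith, \emph{Constrained non-crossing Brownian motions, fermions and the Ferrari-Spohn distribution}, arXiv:2011.12995.
\bibitem{TW94} C. A. Tracy and H. Widom, Commun. Math. Phys. \textbf{159}, 151 (1994).
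\bibitem{GLMS} T. Gauti\'e, P. Le Doussal, S. N. Majumdar and G. Schehr, J. Stat. Phys. \textbf{177}, 752 (2019).
\bibitem{IVW} D. Ioffe, Y. Velenik and V. Wachtel, Probab. Theory Relat. Fields \textbf{170}, 11 (2018).
\bibitem{FSh} P. L. Ferrari and S. Shlosman, J. Phys. A \textbf{56}, 014003 (2023).
\bibitem{DS} E. Dimitrov and C. Serio, \emph{Uniform convergence of Dyson Ferrari--Spohn diffusions to the Airy line ensemble}, arXiv:2305.03723.
\bibitem{PS} M. Pr\"ahofer and H. Spohn, J. Stat. Phys. \textbf{108}, 1071 (2002).
\bibitem{CH} I. Corwin and A. Hammond, Invent. Math. \textbf{195}, 441 (2014).
\bibitem{AH} A. Aggarwal and J. Huang, \emph{Strong characterization for the Airy line ensemble}, arXiv:2308.11908.
\bibitem{DNV} D. Dauvergne, M. Nica and B. Vir\'ag, \emph{Uniform convergence to the Airy line ensemble}, arXiv:1907.10160.
\bibitem{DFW} D. Denisov, W. FitzGerald and V. Wachtel, \emph{Ordered random walks and the Airy line ensemble}, arXiv:2411.17827.
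\bibitem{MO} B. Meerson and G. Oshanin, \emph{Geometrical optics of large deviations of fractional Brownian motion}, arXiv:2204.01112.
\bibitem{WCS} Z. Wu, A. Chakrabarty and G. Samorodnitsky, \emph{High minima of non-smooth Gaussian processes}, arXiv:1902.10894.
\bibitem{DHN} K. Debicki, E. Hashorva and S. Novikov, \emph{Tail behaviour of infimum of Gaussian processes}, arXiv:2611.11285.
\bibitem{Hel} W. Helfrich, Z. Naturforsch. A \textbf{33}, 305 (1978).
\bibitem{BEF} J. Bricmont, A. El Mellouki and J. Fr\"ohlich, J. Stat. Phys. \textbf{42}, 743 (1986).
\bibitem{AGP} A. Adhikari, R. Gheissari and R. Peled, \emph{On the rigidity of sloped height functions in $d\ge3$ and non-crossing surfaces}, arXiv:2609.01499.
\bibitem{FuS} T. Funaki and H. Spohn, Commun. Math. Phys. \textbf{185}, 1 (1997).
\bibitem{MP} A. Magazinov and R. Peled, Ann. Probab. \textbf{50}, 735 (2022).
\bibitem{Wu} X. Wu, \emph{Applications of optimal transport to Dyson Brownian motions and beyond}, preprint.
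\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis} (Princeton University Press, 1993).
\bibitem{Pre} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\bibitem{Bor} C. Borell, Ark. Mat. \textbf{12}, 239 (1974).
\bibitem{Tal} M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{OV} F. Otto and C. Villani, J. Funct. Anal. \textbf{173}, 361 (2000).
\bibitem{NWW} F. J. Narcowich, J. D. Ward and H. Wendland, Math. Comp. \textbf{74}, 743 (2005).
\bibitem{Sid} Z. \v Sid\'ak, J. Am. Stat. Assoc. \textbf{62}, 626 (1967).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{GG} M. Giaquinta and E. Giusti, Acta Math. \textbf{148}, 31 (1982).
\bibitem{TW04} C. A. Tracy and H. Widom, Commun. Math. Phys. \textbf{252}, 7 (2004).
\end{thebibliography}

\end{document}
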